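\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Multi-asset American options]{Multi-Asset American Options that cannot be embedded in European ones}
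\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jourdain and Martini found American options whose price equals that of a single European claim throughout the continuation region. Christensen, Kallsen and Lenga gave numerical evidence that the put on one asset is of this kind, and Larsson, M\"uller and Teichmann carried the embedding over to multivariate and non-linear models. We prove that it fails for three standard contracts on $d\geq2$ assets, however short the maturity. Consider a non-degenerate Black--Scholes model with positive interest rate and non-negative dividend yields. If at least two yields are below the interest rate, then no non-negative European price agrees with the American basket put on any open part of the continuation region. The same holds for the put on the minimum and, with positive yields, for the call on the maximum, provided some two assets have correlation above $-1/\sqrt2$. This is automatic for $d\geq3$. In all these cases the cheapest dominating European claim costs strictly more than the American option at every continuation point. The proofs combine smooth fit with Hardy's uncertainty principle.
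\end{abstract}

\maketitle
\allowdisplaybreaks
\tableofcontents

\section{Introduction}

Jourdain and Martini \cite{JM1} gave a way to produce American options that are priced by a European formula. Let $v(t,x)$ be the price of a European claim with time to maturity $t$, and put
\[
f(x):=\inf_{0\leq t\leq T}v(t,x).
\]
The discounted European price is a martingale which dominates the discounted payoff $f$, so $v$ bounds the American price $u$ of $f$ from above. If the infimum is attained along a continuous curve, then stopping on that curve loses nothing, and $u=v$ on the continuation region. The American option is then hedged exactly by buying and holding one European claim.

It is natural to ask whether traded payoffs arise in this way. For the put on one asset, Jourdain and Martini \cite{JM2} excluded a large family of candidates. Christensen, Kallsen and Lenga \cite{CKL} later proved a verification theorem whose hypotheses the put appears to satisfy numerically. Larsson, M\"uller and Teichmann \cite{LMT} showed that the embedding argument works on general state spaces and under non-linear expectations, and they suggested it as a tool in that generality. A European formula would be most valuable for several assets, and here too the numerical evidence is favourable. Christensen \cite{C} minimised over dominating European claims for the put on the minimum of up to fifteen assets, and obtained values in line with the Monte Carlo bounds of Rogers \cite{R}. To our knowledge it has not been decided whether an exact representation exists for that contract, for the call on the maximum, or for the basket put.

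We show that it does not, for any maturity. The model is Black--Scholes with $d\geq2$ assets, non-degenerate covariance, a positive interest rate and non-negative dividend yields. For the basket put we assume that two of the yields are below the interest rate. In particular, every model without dividends is covered. For the other two contracts we assume that some two assets have correlation above $-1/\sqrt2$, and for the call that the yields are positive. Theorem~\ref{thm:main} says that no non-negative European price equals $u$ on even a small open subset of the continuation region. The result holds whichever way the one-asset question is answered.

The obstruction lies at the far end of the exercise boundary, where one asset ceases to matter. Suppose that, in suitable units, its influence at distance $R$ is of size $e^{-R^2}$. By smooth fit, a perturbation of size $\eps$ can change the value on the unperturbed boundary only by $O(\eps^2)$. On that boundary the influence is therefore $O(e^{-2R^2})$. But a European price is a Gaussian convolution, and Hardy's uncertainty principle \cite{H} does not allow it so thin a tail.

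This settles the options on the minimum and the maximum. In a basket, the influence of a small price $S_2$ is of order $S_2$, which is far from Gaussian in $\log S_2$. The Gaussian quantity is instead the change in $v$ when $S_2$ is continued once around the origin of the complex plane. To bound it we expand the price to all orders in $S_2$, with precise control of the remainder, starting from the singular free boundary at expiry. A second use of smooth fit, now at complex prices, forces the change to vanish, and Liouville's theorem gives a contradiction.

The complex-analytic tools are classical. One-sided uncertainty principles of the kind we use appear in Nazarov \cite{N}. The link between remainders of size $e^{cn^2}S^n$ and Gaussian decay in $\log S$ is the basis of $q$-Gevrey asymptotics, see Zhang \cite{Z}. Analyticity of European prices was already exploited in \cite{JM1,CKL}.

Section~\ref{sec:main} contains the setup and the main results. In Section~\ref{sec:fb} we reduce to two assets and turn smooth fit into a quadratic relation. Options on the minimum and the maximum are treated in Section~\ref{sec:minmax}, and the basket put in Section~\ref{sec:basket}. Appendix~\ref{sec:notation} lists conventions, and Appendix~\ref{sec:complex} proves the two lemmas we need from complex analysis.

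\section{On European prices in a multivariate framework}\label{sec:main}

\subsection{Setup}
Fix a positive definite matrix $a\in\R^{d\times d}$, an interest rate $r>0$ and dividend yields $q_i\geq0$. The vector $X$ of log-prices is a Brownian motion with covariance $a$ and drift $b_i:=r-q_i-a_{ii}/2$. We write $S_i=e^{x_i}$, $\rho_{ij}:=a_{ij}/\sqrt{a_{ii}a_{jj}}$, $Q(x):=x^\top a^{-1}x$ and
\[
L:=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_ib_i\partial_i-r .
\]
Throughout, $t$ is the \emph{time to maturity}. The discounted transition density is
\[
p(t,x,\zeta):=\frac{e^{-rt}}{\sqrt{(2\pi t)^d\det a}}\exp\Big(-\frac{Q(\zeta-x-bt)}{2t}\Big).
\]

\begin{definition}
A \emph{European price on $(0,T)$} is a function
\[
v(t,x)=\int p(t,x,\zeta)\,\mu(d\zeta)
\]
which is finite on $(0,T)\times\R^d$, where $\mu$ is a non-negative measure.
\end{definition}

A payoff $g\geq0$ corresponds to $\mu=g(\zeta)\,d\zeta$. By the representation theorem of Widder and Aronson \cite{W,A}, the European prices are exactly the non-negative solutions of $\partial_tv=Lv$ on $(0,T)\times\R^d$.

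\subsection{Value functions and main results}
For a payoff $f$, the American price and its continuation region are
\[
u(t,x):=\sup_{\tau\leq t}\EE_x[e^{-r\tau}f(X_\tau)],\qquad
\cC:=\{(t,x)\colon t>0,\ u(t,x)>f(x)\}.
\]
We denote by $\cC_t$ the section of $\cC$ at time $t$. For $d\geq2$ we consider three cases.
\begin{enumerate}[label=(\alph*)]
\item\label{c:basket} \emph{Basket put:} $f=(1-\sum_iS_i)^+$, and $q_i<r$ for at least two indices $i$.
\item\label{c:min} \emph{Put on the minimum:} $f=(1-\min_iS_i)^+$, and $\rho_{ij}>-1/\sqrt2$ for some $i\neq j$.
\item\label{c:max} \emph{Call on the maximum:} $f=(\max_iS_i-1)^+$, all $q_i>0$, and $\rho_{ij}>-1/\sqrt2$ for some $i\neq j$.
\end{enumerate}
Other strikes and positive weights reduce to these by scaling and by translating $x$. For $d\geq3$ the correlation condition always holds, since a positive definite correlation matrix of size three has an off-diagonal entry above $-1/2$.

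\begin{theorem}\label{thm:main}
Assume \ref{c:basket}, \ref{c:min} or \ref{c:max}, and let $T>0$. No European price on $(0,T)$ agrees with $u$ on a non-empty open subset of $\cC\cap\{t<T\}$.
\end{theorem}

\begin{corollary}\label{cor:gap}
Assume \ref{c:basket}, \ref{c:min} or \ref{c:max}, and write $v_g(t,x):=\EE_x[e^{-rt}g(X_t)]$ for measurable $g\geq0$. For every $(T,x_0)\in\cC$,
\[
u(T,x_0)<\inf\big\{v_g(T,x_0)\colon v_g\geq f\text{ on }[0,T]\times\R^d\big\}.
\]
\end{corollary}

\begin{remark}
The infimum is the cost of the cheapest dominating European option of \cite{C,CKL}. Thus upper bounds computed from European claims cannot converge to the American price, however rich the family of claims. Likewise, if $f=\inf_{t\leq T}v_g(t,\cdot)$, then the optimality criterion of \cite[Theorem 2.6(i)]{LMT} is met at no continuation point.
\end{remark}

\begin{remark}
We obtain no lower bound for the gap, which the computations in \cite{C} indicate can be small. We do not treat the parameters excluded in \ref{c:basket}--\ref{c:max}, nor the genuinely non-linear expectations of \cite{LMT}.
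\end{remark}

\subsection{Properties of $u$ and $v$}
We use the following standard facts, see \cite{JLL,BD,D,PS}.
\begin{enumerate}[label=(U.\Roman*)]
\item\label{u:reg} The function $u$ is continuous. For $t>0$ it is positive and $\nabla_xu$ is continuous. On $\cC$ it solves $\partial_tu=Lu$, so $u(t,\cdot)$ is real analytic on $\cC_t$.
\item\label{u:one} Let $u_0(t,\xi)$ be the American price of the put $f_0(\xi)=(1-e^\xi)^+$ on the first asset. For $t>0$ it is $C^1$, with locally bounded $\partial_\xi^2u_0$. The exercise region is $\{\xi\leq s_0(t)\}$, where $s_0$ is continuous, non-increasing and bounded, with $s_0<0$ and $q_1e^{s_0}<r$. For the call with $q_1>0$ the same regularity holds, and the exercise region is $\{\xi\geq s_0(t)\}$ with $s_0>0$ and $q_1e^{s_0}>r$.
\end{enumerate}
Our payoffs are $1$-Lipschitz in each $S_i$. Since $q_i\geq0$, so is $u$. Hence
\begin{equation}\label{eq:mono}
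\pm\partial_i(u-f)\geq0\quad\text{where $f$ is affine in $S$ with slope $\mp1$ in $S_i$.}
\end{equation}

\begin{lemma}\label{lem:conn}
The set $\cC_t$ is connected and contains all zeros and all kinks of $f$.
\end{lemma}
\begin{proof}
The zeros lie in $\cC_t$ because $u>0$. The kinks do because a $C^1$ majorant cannot touch a maximum of smooth functions at a kink. From any other point of $\cC_t$, move a price on which $f$ depends in the direction that lowers $f$. By \eqref{eq:mono} the path stays in $\cC_t$ until it reaches a zero or a kink. From a kink with $f>0$, scaling all prices by a common factor leads through kinks to a zero. Finally, $\{f=0\}$ is connected.
\end{proof}

\begin{lemma}\label{lem:harnack}
A European price $v$ on $(0,T)$ is holomorphic in $(t,x)$ for $t$ in a complex neighbourhood of $(0,T)$ and $x\in\CC^d$. Let $0<t_0<t_1\leq T$ and $x,x',\eta\in\R^d$. Then
\begin{equation}\label{eq:H1}
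|v(t,x+i\eta)|\leq Ct^{-d/2}e^{C|x-x'|^2}e^{Q(\eta)/(2t)}\,v(t_1,x'),\qquad 0<t\leq t_0 .
\end{equation}
For each $\eps>0$ and all complex $t$ close enough to $t_0$,
\begin{equation}\label{eq:H2}
|v(t,x+i\eta)|\leq Ce^{C|x-x'|^2}e^{(1+\eps)Q(\eta)/(2t_0)}\,v(t_1,x').
\end{equation}
The constants and the neighbourhoods do not depend on $v,x,x',\eta$.
\end{lemma}
\begin{proof}
It suffices to prove the bounds for $v=p(\cdot,\cdot,\zeta)$, uniformly in $\zeta$. Holomorphy then follows by dominated convergence. For real $t$ we have $|p(t,x+i\eta,\zeta)|=e^{Q(\eta)/(2t)}p(t,x,\zeta)$, and \eqref{eq:H1} follows from the inequality
\[
\frac{Q(\zeta')}{t_1}-\frac{Q(\zeta'')}{t}\leq\frac{Q(\zeta'-\zeta'')}{t_1-t},\qquad\zeta',\zeta''\in\R^d .
\]
For complex $t$ close to $t_0$,
\[
-\Re\frac{Q(\zeta-x-i\eta-bt)}{t}\leq C-\frac{1-\eps}{t_0}Q(\zeta-x)+\frac{1+\eps}{t_0}Q(\eta).
\]
We may assume $t_0/(1-\eps)<t_1$, and then the same inequality gives \eqref{eq:H2}.
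\end{proof}

By Montel's theorem, European prices which are bounded at one point $(t_1,x')$ have a subsequence converging to a European price on $(0,t_1)$.

\begin{proof}[Proof of Corollary~\ref{cor:gap}, given Theorem~\ref{thm:main}]
Optional stopping shows that $v_g\geq f$ implies $v_g\geq u$. Suppose that such prices $v_k$ satisfy $v_k(T,x_0)\to u(T,x_0)$. Along a subsequence they converge to a European price $v\geq u$ on $(0,T)$. Choose an open ball $O$ around $x_0$ and $h>0$ with $[T-h,T]\times\overline O\subset\cC$. For $0<s<h$,
\[
(v_k-u)(T,x_0)\geq e^{-rs}\,\EE_{x_0}\big[(v_k-u)(T-s,X_s);\ X\text{ stays in $O$ up to time }s\big].
\]
Letting $k\to\infty$ gives $v=u$ on $(T-h,T)\times O$, contrary to the theorem.
\end{proof}

\section{Smooth fit and the free boundary}\label{sec:fb}

From now on we assume that Theorem~\ref{thm:main} fails for some European price $v$. By analyticity in $x$ and Lemma~\ref{lem:conn}, after decreasing $T$ there is $T_0<T$ such that
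\begin{equation}\label{eq:agree}
v(t,\cdot)=u(t,\cdot)\text{ on }\cC_t\qquad\text{for all }t\in(T_0,T).
\end{equation}
For these $t$, the function $u-f$ is $C^1$ near each boundary point of $\cC_t$ and has a minimum there. Hence
\begin{equation}\label{eq:fit}
v=f\quad\text{and}\quad\nabla_xv=\nabla f\qquad\text{on }\partial\cC_t .
\end{equation}

\subsection{Reduction to two assets}
We say that asset $i$ \emph{fades} if $\Re x_i\to-\infty$ in cases \ref{c:basket} and \ref{c:max}, and if $\Re x_i\to+\infty$ in case \ref{c:min}.

\begin{lemma}\label{lem:fade}
As an asset fades, $v$ converges to a European price in the remaining variables. The limit satisfies \eqref{eq:agree} for the same contract on the remaining assets. The convergence is locally uniform in complex $t$ near $(0,T)$, in the remaining complex variables and in $\Im x_i$.
\end{lemma}
\begin{proof}
The functions $f$ and $u$ converge to the payoff $\bar f$ and the price $\bar u$ of the smaller contract. So each point with $\bar u>\bar f$ and $t\in(T_0,T)$ eventually lies in $\cC$, and there $v=u\to\bar u$. By Lemma~\ref{lem:harnack} the translates of $v$ form a normal family. Every limit equals $\bar u$ on one and the same open set. It is therefore unique and independent of $x_i$.
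\end{proof}

Let all assets fade except the pair named in the hypothesis. We may thus assume $d=2$, and we label the assets so that $a_{22}\leq a_{11}$. Put
\[
\beta:=\frac{a_{12}}{a_{11}}<1,\qquad\gamma:=\frac{a_{22}-\beta a_{12}}2>0,\qquad\text{so that}\quad Q(0,1)=\frac1{2\gamma}.
\]
Letting the second asset fade gives a function $v_0(t,\xi)$, entire in $\xi$, with
\[
\partial_tv_0=Av_0,\qquad A:=\tfrac12a_{11}\partial_\xi^2+b_1\partial_\xi-r .
\]
For $t\in(T_0,T)$ it equals $u_0$ on the one-asset continuation region. Set $U_0:=v_0-(1-e^\xi)$ for the puts and $U_0:=v_0-(e^\xi-1)$ for the call. By \ref{u:one} and the equation, at $\xi=s_0(t)$ we have
\begin{equation}\label{eq:nondeg}
U_0=\partial_\xi U_0=0,\qquad\partial_\xi^2U_0=h(t):=\frac{2\,|r-q_1e^{s_0(t)}|}{a_{11}}>0 .
\end{equation}

\begin{lemma}\label{lem:back}
In case \ref{c:basket} we may assume $T_0=0$ and $T\leq1$.
\end{lemma}
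\begin{proof}
We use backward uniqueness in a half-space \cite{ESS}. It states that a smooth function $W$ on $[t',t'']$ times a closed half-space vanishes identically if
\[
|\partial_tW-\Delta W|\leq M(|W|+|\nabla W|),\qquad|W|\leq Me^{M|x|^2},\qquad W(t'',\cdot)=0 .
\]
No boundary condition is needed. The half-space $\{x_1\geq0\}$ lies in every $\cC_t$. By \eqref{eq:H1} and a linear change of variables, the result applies to $v-u$ with $t''\in(T_0,T)$ and any $t'\in(0,t'')$. Analyticity in $x$ then gives \eqref{eq:agree} for all $t\in(0,T)$. Now decrease $T$.
\end{proof}

\subsection{A quadratic relation}
The next lemma describes the perturbations of $U_0$ that still have a double zero.

\begin{lemma}\label{lem:quad}
Let $D:=\{\xi\in\CC\colon|\xi-s_0|<\ell\}$. Let $U_0$ be holomorphic on $D$, with $U_0(s_0)=U_0'(s_0)=0$ and $|U_0''-h|\leq h/8$ for some $h>0$. Let $G$ be holomorphic on $D$ with $\|G\|:=\sup_D|G|<h\ell^2/100$.
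\begin{enumerate}[label=(\roman*)]
\item On $\frac12D$ we have $|(U_0+G)''-h|\leq h/4$, and $U_0+G$ has exactly one critical point $\sigma(G)$ there. It depends holomorphically on $G$. Moreover, $\pm\Re(U_0+G)'(s_0\pm\ell/2)\geq h\ell/3$.
\item The holomorphic functional $\cN(G):=G(s_0)-(U_0+G)(\sigma(G))$ satisfies
\[
|\cN(G)|\leq\frac{C\|G\|^2}{h\ell^2},\qquad
|\cN(G)-\cN(\tilde G)|\leq\frac{C(\|G\|+\|\tilde G\|)}{h\ell^2}\|G-\tilde G\|,
\]
the latter for $\|G\|,\|\tilde G\|\leq h\ell^2/400$. Here $C$ is an absolute constant.
\item If $U_0+G$ has a double zero in $\frac12D$, then $G(s_0)=\cN(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\frac12D$, Cauchy's estimates give $|G'|\leq2\|G\|/\ell$ and $|G''|\leq8\|G\|/\ell^2$. Hence $|(U_0+G)'(\xi)-h(\xi-s_0)|\leq h\ell/6$ there. Rouch\'e's theorem and the implicit function theorem give (i). From $U_0'(\sigma)=-G'(\sigma)$ we get $|\sigma-s_0|\leq3\|G\|/(h\ell)$. Since $\cN(G)=(U_0+G)(s_0)-(U_0+G)(\sigma)$, Taylor's formula at $\sigma$ gives the first bound in (ii). The second follows from the first by Cauchy's estimate. Part (iii) is the definition of $\cN$.
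\end{proof}

\section{Options on the minimum and the maximum}\label{sec:minmax}

\begin{proof}[Proof of Theorem~\ref{thm:main} in cases \ref{c:min} and \ref{c:max}]
We begin with \ref{c:min}. Fix $t\in(T_0,T)$, write $s_0=s_0(t)$, and put
\[
F(x_1,x_2):=v(t,x_1,x_2)-v_0(t,x_1).
\]

\emph{Step 1: a Gaussian bound.} The difference $f(x)-f_0(x_1)$ lies in $[0,1]$. It vanishes outside the convex cone $K:=\{x_2\leq\min(x_1,0)\}$, which is spanned by $(1,0)$ and $(-1,-1)$. In the scalar product defined by $Q$, the angle between $(0,1)$ and $(1,0)$ has cosine $-\rho_{12}$. The angle between $(0,1)$ and $(-1,-1)$ is obtuse because $\beta<1$. So the squared $Q$-distance from $(0,1)$ to $K$ is $\kappa/(2\gamma)$, where
\[
\kappa:=1-\min(\rho_{12},0)^2>\tfrac12 .
\]
Enclosing $K$ in a half-plane at that distance, we obtain for $x_1\in[0,1]$ and $R\to\infty$
\[
0\leq u(t,x_1,R)-u_0(t,x_1)\leq\PP_{(x_1,R)}[X\text{ hits $K$ by time }t]\leq e^{-(\kappa-o(1))R^2/(4\gamma t)} .
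\]
Both payoffs vanish at these points, so this is a bound for $F(x_1,R)$. On each disc in $\CC$ the functions $F(\cdot,R)$ are bounded uniformly in $R\geq0$. Lemma~\ref{lem:two}, applied on larger and larger discs, gives
\begin{equation}\label{eq:gauss}
|F(x_1,R)|\leq e^{-(\kappa-o(1))R^2/(4\gamma t)}\qquad\text{locally uniformly in }x_1\in\CC .
\end{equation}

\emph{Step 2: squaring the bound.} By \eqref{eq:nondeg}, Lemma~\ref{lem:quad} applies to $U_0(t,\cdot)$ and $G=F(\cdot,R)$ for a small fixed $\ell$ and all large $R$. For real $x_1\in D$ we have $U_0+G=v-f$. The point $(s_0+\ell/2,R)$ lies in $\cC_t$, because $u\geq u_0$. The point $(s_0-\ell/2,R)$ does not, since there $\partial_1(v-f)<0$, which would contradict \eqref{eq:mono}. The segment between them meets $\partial\cC_t$, and by \eqref{eq:fit} the function $U_0+G$ has a double zero on it. Thus
\[
|F(s_0,R)|=|\cN(G)|\leq e^{-(2\kappa-o(1))R^2/(4\gamma t)} .
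\]

\emph{Step 3: the uncertainty principle.} Apply \eqref{eq:H1} with $t_1\in(t,T)$ and $x'=(0,R)$, where $v(t_1,x')=u(t_1,x')$ is bounded. This gives $|F(s_0,R+i\eta)|\leq Ce^{\eta^2/(4\gamma t)}$ for $R\geq0$. As $2\kappa>1$, Lemma~\ref{lem:hardy}(i) shows that the entire function $F(s_0,\cdot)$ vanishes. In particular,
\[
v(t,s_0,s_0)=v_0(t,s_0)=f(s_0,s_0).
\]
But $(s_0,s_0)$ is a kink of $f$, so $v=u>f$ there. This is a contradiction.

Case \ref{c:max} is the mirror image under $x\mapsto-x$. The only change is that $f-f_0$ is now bounded by $S_2$ on $-K$. The running maximum of the second price has moments of all orders, uniformly as that asset fades. So H\"older's inequality gives the same bound in Step 1.
\end{proof}

\section{The basket put}\label{sec:basket}

\subsection{Setup}
We are in case \ref{c:basket}, with $d=2$, $q_1<r$, $T_0=0$ and $T\leq1$. Fix $0<t_0<\bar t<T$. The kink of the payoff is straightened by the coordinates
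\[
\xi:=\log(S_1+S_2),\qquad y:=x_2-\beta\xi,\qquad\text{with}\quad
\theta:=\frac{S_2}{S_1+S_2}=e^{y-(1-\beta)\xi}.
\]
Thus $f=f_0(\xi)$. The inverse map $x_1=\xi+\log(1-\theta)$, $x_2=y+\beta\xi$ is holomorphic for $|\theta|<1$, and adding $2\pi i$ to $y$ adds $2\pi i$ to $x_2$. We have
\[
\partial_1=(1-\theta)(\partial_\xi-\beta\partial_y),\qquad\partial_2=\partial_y+\theta(\partial_\xi-\beta\partial_y).
\]
Therefore
\begin{equation}\label{eq:L}
L=L_0+\theta L_1+\theta^2L_2,\qquad L_0=A+\gamma\partial_y^2+b'\partial_y,
\end{equation}
where $b':=b_2-\beta b_1$, and $L_1,L_2$ have constant coefficients and order at most two. In these coordinates we put
\[
U:=v-(1-e^\xi),\qquad F:=v-v_0(t,\xi)=U-U_0 .
\]
By Lemma~\ref{lem:fade}, $F\to0$ as $\Re y\to-\infty$ with $\Im y$ bounded. We always apply Lemma~\ref{lem:harnack} with $t_1\in(\bar t,T)$ and $x'=((\Re x_1)^+,\Re x_2)$. At this point $f$ vanishes, so $v(t_1,x')=u(t_1,x')\leq1$.

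\subsection{Periodicity in the second log-price}
The payoff has period $2\pi i$ in $x_2$. We show that $v$ inherits this period, first approximately and then exactly. Both propositions are proved in Section~\ref{ssec:proofs}.

\begin{proposition}\label{prop:almost}
Uniformly for $t\in[t_0,\bar t]$ and $\xi\in[s_0(t_0),s_0(t_0)+1]$,
\[
|F(t,\xi,-R\pm2\pi i)-F(t,\xi,-R)|\leq e^{-(1-o(1))R^2/(4\gamma t)}\qquad\text{as }R\to\infty .
\]
\end{proposition}

\begin{proposition}\label{prop:exact}
The function $v$ has period $2\pi i$ in $x_2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case \ref{c:basket}]
Consider $v$ at $t=t_0$ and $x_1=0$ as an entire function of $x_2$. By \eqref{eq:H1} it is bounded on horizontal strips. By Proposition~\ref{prop:exact} it is bounded, and hence constant. For real $x_2$ it equals $u$, which is positive and tends to zero as $x_2\to+\infty$. This is a contradiction.
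\end{proof}

\subsection{Comparison with the put on one asset}
For $0<t\leq1$ define
\[
\varphi(t,\xi):=\frac{e^{-rt}}{\sqrt{2\pi a_{11}t}}\exp\Big(-\frac{(\xi+b_1t)^2}{2a_{11}t}\Big),\qquad
w:=t(1+\varphi),\qquad\lambda:=\log\frac et .
\]
Since $\partial_t\varphi=A\varphi$, we have
\begin{equation}\label{eq:w}
(\partial_t-A)w\geq w/t,\qquad t\leq w\leq C\sqrt t .
\end{equation}

\begin{lemma}\label{lem:one}
For $0<t\leq1$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|u_0|+|\partial_\xi u_0|+|\partial_\xi^2u_0|\leq Cw/t$.
\item $w(t,\xi')\leq Cw(t,\xi)$ if $|\xi'-\xi|\leq\sqrt{t/\lambda}$.
\item $w(t,s_0(t))\leq C\lambda t$.
\item $|u-u_0(t,\xi)|\leq C\theta w(t,\xi)$ wherever $\theta\leq1/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) As $q_1<r$, we have $Af_0\leq\frac12a_{11}\delta_0$ as measures. The It\^o--Tanaka formula gives $u_0(\eps,\cdot)\leq f_0+\frac12a_{11}\int_0^\eps\varphi(s,\cdot)\,ds$. By dynamic programming,
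\[
0\leq u_0(t+\eps,\cdot)-u_0(t,\cdot)\leq\tfrac12a_{11}\int_t^{t+\eps}\varphi(s,\cdot)\,ds .
\]
So $|\partial_tu_0|\leq C\varphi$. Also $|u_0|,|\partial_\xi u_0|\leq1$. The second derivative is bounded by means of the equation for $\xi>s_0$, and equals $-e^\xi$ for $\xi<s_0$.

(ii) Let $\Phi$ be any Gaussian density with variance comparable to $t$. Distinguishing whether or not the distance to the mean exceeds a large multiple of $\sqrt{t\lambda}$, we find
\begin{equation}\label{eq:slow}
|\Phi'|\leq C\sqrt{\lambda/t}\,(1+\Phi).
\end{equation}
This implies (ii).

(iii) At $\xi=s_0(t)$ the European put is worth at most $1-e^\xi$. By put-call parity the European call is worth at most $rt$. With $k:=(\xi+b_1t)/\sqrt{a_{11}t}$, the call is worth at least $e^{-rt}\EE_\xi[(X^1_t)^+]\geq ct\varphi/(1+k^2)$. Hence $\varphi\leq C(1+k^2)$. This suffices if $k^2\leq\lambda$. Otherwise $\varphi\leq C$ by its definition.

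(iv) Let $\xi_s,\theta_s$ be the values of $\xi,\theta$ at $X_s$, and apply It\^o's formula to $e^{-rs}u_0(t-s,\xi_s)$. The term $(A-\partial_t)u_0$ is non-positive, and vanishes for $\xi>s_0$. By \eqref{eq:L} and (i), $|(L-A)u_0|\leq C\theta(1+\varphi)$. We use an arbitrary stopping time to bound $u$ from above. To bound it from below we stop when $\xi_s\leq s_0(t-s)$, or at time $t$. This gives
\[
|u-u_0|\leq C\int_0^t\EE\big[\theta_s\big(1+\varphi(t-s,\xi_s)\big)\big]\,ds .
\]
Put $Y:=X_s-X_0$ and $J:=Y_2-Y_1$. Then
\[
\theta_s\leq\theta e^{|J|},\qquad\xi_s=\xi+Y_1+\chi,\qquad\chi:=\log\big(1+\theta(e^J-1)\big).
\]
Given $J$, the variable $Y_1$ is Gaussian with variance $cs$, where $c>0$. Hence $\Phi_J:=\EE[\varphi(t-s,\cdot+Y_1)\mid J]$ is, up to a discount factor, a Gaussian density with variance comparable to $t$. Moreover $\EE[\Phi_J(\xi)]=e^{rs}\varphi(t,\xi)$.

Fix $M$ so large that $\EE[e^{|J|};|J|>M\sqrt{t\lambda}]\leq C\sqrt t$. Since $\Phi_J\leq C/\sqrt t$, that event contributes at most $C\theta$ to the integrand. On its complement $J$ is bounded and $|\chi|\leq C\theta\sqrt{t\lambda}\leq C\sqrt{t/\lambda}$. There \eqref{eq:slow} gives $1+\Phi_J(\xi+\chi)\leq C(1+\Phi_J(\xi))$. So the integrand is at most $C\theta(1+\varphi(t,\xi))$.
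\end{proof}

\subsection{Differences of high order}
Fix $\nu\in\{\frac12,\frac13\}$, and define
\[
(\sE G)(y):=G(y+\log\nu),\qquad\Pi_N:=\prod_{k=0}^{N-1}(1-\nu^{-k}\sE).
\]
The operator $\Pi_N$ annihilates polynomials in $e^y$ of degree less than $N$. Let $n$ be a large integer. For $0<t\leq\bar t$, $y\leq0$ and $1\leq N\leq n$ put
\begin{gather*}
\Lambda:=n^3+\log(1/t)-y,\qquad Z:=\Lambda^{80}e^{y+(\gamma n+|b'|)t},\qquad B_N:=w\Lambda^{-40}(N^2Z)^N,\\
\Omega_N:=\{(t,\xi,y)\colon0<t\leq\bar t,\ \xi\geq s_0(t),\ y\leq0,\ N^2Z\leq1\}.
\end{gather*}
Both $Z$ and $B_N$ increase with $y$. On $\Omega_1$ we have $\theta\leq Ce^y\leq C\Lambda^{-80}$, because $\beta<1$ and $s_0$ is bounded.

\begin{proposition}\label{prop:diff}
If $n$ is large enough, then $|\Pi_NF|\leq B_N$ on $\Omega_N$ for all $1\leq N\leq n$.
\end{proposition}

In this subsection constants do not depend on $n$, $N$ or the point considered. Since $\Lambda\geq n^3$, any negative power of $\Lambda$ absorbs them. We use the three lengths
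\[
\ell_1:=\sqrt t\,\Lambda^{-1},\qquad\ell_2:=\sqrt t\,\Lambda^{-5},\qquad\ell:=\sqrt t\,\Lambda^{-16}.
\]
The first lemma turns real bounds into complex ones. It takes the place of regularity estimates at the free boundary.

\begin{lemma}\label{lem:ext}
Let $(t,\xi,y)\in\Omega_1$ and $G=\sE^j\Pi_kF(t,\cdot,\cdot)$, where $j\geq0$ and $0\leq k\leq n$. Suppose that $|G|\leq m$ on $[\xi,\xi+\ell_1]\times[y-\ell_1,y]$, with $m\geq te^{ny}$. Then $|G|\leq Cm$ on the complex bidisc of radius $\ell_2$ around $(\xi,y)$. The same holds for $G=U_0(t,\cdot)$ at $\xi=s_0(t)$.
\end{lemma}
\begin{proof}
On the bidisc of radius $2\ell_1$, and on its translates towards smaller $y$, we have $|\Im x|\leq C\sqrt t$ and $\Re x_1\geq-C$. By \eqref{eq:H1}, $|v|$ and $|v_0|$ are at most $C/t$ there. Hence $|G|\leq M:=C3^{n^2}/t$, and $\log(M/m)\leq\Lambda^2$. Apply Lemma~\ref{lem:two} with $K=2$ in each variable in turn, noting that $(\ell_2/\ell_1)^{1/2}=\Lambda^{-2}$.
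\end{proof}

If the point lies in $\Omega_k$, then so does this real square. By Lemma~\ref{lem:one}(ii), the values of $w$ and $B_k$ on the square are at most $C$ times their values at the point.

\begin{lemma}\label{lem:base}
For large $n$ we have $|F|\leq Ce^yw$ on $\Omega_1$. Moreover, let $(t,s_0,y)\in\Omega_1$ with $s_0=s_0(t)$. Let $D$ be the disc of radius $\ell$ around $s_0$, and put $G_j:=F(t,\cdot,y+j\log\nu)$ for $j\geq0$. Then $\|G_j\|\leq Ce^yw(t,s_0)$, Lemma~\ref{lem:quad} applies to $U_0(t,\cdot)$ and $G_j$, and $U_0+G_j$ has a double zero in $\frac12D$.
\end{lemma}
\begin{proof}
Fix $(t,y)$ with $Z\leq1$. By \eqref{eq:nondeg} and Lemma~\ref{lem:one}(i)--(iii), $|U_0|\leq Ct$ on $[s_0,s_0+\ell_1]$. Lemma~\ref{lem:ext} extends this bound to the disc of radius $\ell_2$. So on $D$,
\[
|\partial_\xi^2U_0-h(t)|\leq Ct\ell/\ell_2^3=C/\Lambda .
\]
Since $q_1<r$, the number $h(t)$ stays between two positive constants. Thus $U_0$ satisfies the hypothesis of Lemma~\ref{lem:quad}.

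At $\xi=s_0+\ell/2$ and for any $\theta\leq Ce^y$, Lemma~\ref{lem:one}(ii)--(iv) give
\[
u-(1-e^\xi)\geq c\ell^2-Ct\Lambda^{-79}>0 .
\]
Increasing $\xi$ at fixed $\theta$ raises both prices, and so preserves this positivity. Hence all points $(\xi,y')$ with $\xi\geq s_0+\ell/2$ and $y'\leq y$ lie in $\cC_t$. At these points $F=u-u_0$, and therefore $|F|\leq Ce^yw$.

Now apply Lemma~\ref{lem:ext} to $\sE^jF$ at $(s_0+\ell/2,y)$. As $\ell$ is much smaller than $\ell_2$, this proves the bound for $F$ on the remaining interval $[s_0,s_0+\ell/2]$. It also gives
\[
\|G_j\|\leq Ce^yw(t,s_0)\leq C\Lambda^{-47}\ell^2,\qquad
\|\partial_y\sE^jF(t,\cdot,y)\|\leq C\Lambda^{-47}\ell .
\]
By Lemma~\ref{lem:quad}(i), $\partial_1U=(1-\theta)(\partial_\xi U-\beta\partial_yF)$ is negative at $(s_0-\ell/2,y+j\log\nu)$. By \eqref{eq:mono} this point is not in $\cC_t$. The segment joining it to $(s_0+\ell/2,y+j\log\nu)$ therefore meets $\partial\cC_t$, and \eqref{eq:fit} provides the double zero.
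\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
The case $N=1$ follows from Lemma~\ref{lem:base}, since $B_1\geq\Lambda^{40}e^yw$. Assume the claim for $1,\dots,N$, where $N<n$. From $\Lambda\geq n^3$ we get $\nu^{-N}\sE B_N\leq2B_N$, and so
\begin{equation}\label{eq:crude}
|\Pi_{N+1}F|\leq3B_N\qquad\text{on }\Omega_N .
\end{equation}
We compare $\Pi_{N+1}F$ with $B_{N+1}$ on $\Omega_{N+1}$ by the maximum principle.

\emph{Step 1: the barrier.} Write $k=N+1$ and $m=80k-40$. Then $B_k=w\,\Theta(t,y)$, where
\[
\frac{\partial_t\Theta}\Theta=k(\gamma n+|b'|)-\frac m{t\Lambda},\qquad
\frac{\partial_y\Theta}\Theta=k-\frac m\Lambda\in[0,k],\qquad
\frac{\partial_y^2\Theta}\Theta\leq k^2 .
\]
Since $k\leq n$, it follows from \eqref{eq:w} that $(\partial_t-L_0)B_{N+1}\geq B_{N+1}/(2t)$.

\emph{Step 2: the interior.} By \eqref{eq:L}, $(\partial_t-L_0)F=\theta L_1v+\theta^2L_2v$. Using $\sE(\theta G)=\nu\theta\,\sE G$ we obtain
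\[
(\partial_t-L_0)\Pi_{N+1}F=\theta(1-\nu\sE)L_1\Pi_Nv+\theta^2(1-\nu\sE)(1-\nu^2\sE)L_2\Pi_{N-1}v .
\]
For $1\leq k\leq N$ we have $\Pi_kv=\Pi_kF$. The induction hypothesis, Lemma~\ref{lem:ext} and Cauchy's estimates give $|L_j\Pi_kv|\leq CB_k/\ell_2^2$. By Lemmas~\ref{lem:one}(i), \ref{lem:ext} and~\ref{lem:base}, this also holds for $k=0$ if we set $B_0:=w$. Both $\theta B_N$ and $\theta^2B_{N-1}$ are at most $C\Lambda^{-80}B_{N+1}$. Hence
\[
|(\partial_t-L_0)\Pi_{N+1}F|\leq C\Lambda^{-70}B_{N+1}/t\leq(\partial_t-L_0)B_{N+1}.
\]

\emph{Step 3: the boundary $(N+1)^2Z=1$.} Here \eqref{eq:crude} gives
\[
|\Pi_{N+1}F|\leq3\Big(\frac N{N+1}\Big)^{2N}B_{N+1}\leq\tfrac34B_{N+1}.
\]

\emph{Step 4: the boundary $\xi=s_0(t)$.} Fix such a point of $\Omega_{N+1}$, and take $G_j$ from Lemma~\ref{lem:base}. Then $G_j(s_0)=\cN(G_j)$. We let $\Pi_k$ act on sequences, with $\sE$ shifting the index $j$, and evaluate at $j=0$. Put
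\[
\eps:=w\Lambda^{-40}\leq C\Lambda^{-7}\ell^2,\qquad\varsigma:=N^2Z\leq\frac N{N+1}.
\]
The induction hypothesis, \eqref{eq:crude} and Lemmas~\ref{lem:ext} and~\ref{lem:base} give
\begin{equation}\label{eq:norms}
\|G_j\|\leq\eps\varsigma,\qquad\|\Pi_kG\|\leq C\eps\varsigma^k\quad(0\leq k\leq N),\qquad\|\Pi_{N+1}G\|\leq C\eps\varsigma^N .
\end{equation}
Let $P$ be the polynomial of degree at most $N$, with values in the bounded holomorphic functions on $D$, such that $P(\nu^j)=G_j$ for $0\leq j\leq N$. Newton's interpolation formula reads
\[
P(\zeta)=\sum_{k=0}^N\frac{\Pi_kG}{c_k}\prod_{j<k}(\zeta-\nu^j),\qquad c_k:=\prod_{j=1}^k(1-\nu^j)\geq\tfrac14 .
\]
Indeed, $\Pi_k/c_k$ annihilates $1,\dots,\zeta^{k-1}$ and maps $\zeta^k$ to $1$, so it is the $k$-th divided difference. By \eqref{eq:norms}, $\|P(\zeta)\|\leq Cn\eps$ for $|\zeta|\leq1/\varsigma$. This is within the range of Lemma~\ref{lem:quad}(ii). So $g:=\cN\circ P$ is holomorphic on that disc, and bounded by $Cn^2\eps^2/\ell^2$.

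The operator $\Pi_{N+1}$ maps $\zeta^k$ to zero for $k\leq N$, and to a number in $(0,1)$ for $k>N$. Cauchy's bounds for the Taylor coefficients of $g$ therefore give
\[
\big|\Pi_{N+1}\big(g(\nu^j)\big)_j\big|\leq\frac{Cn^2\eps^2}{\ell^2}\sum_{k>N}\varsigma^k\leq\frac{Cn^3\eps^2}{\ell^2}\,\varsigma^{N+1}.
\]
Among the indices $0\leq j\leq N+1$, the sequences $G_j$ and $P(\nu^j)$ differ only at the last. Let $\alpha$ be the coefficient of $\sE^{N+1}$ in $\Pi_{N+1}$, so that $|\alpha|\geq1$. Then
\[
\alpha\big(G_{N+1}-P(\nu^{N+1})\big)=\Pi_{N+1}G .
\]
In particular $\|P(\nu^{N+1})\|\leq C\eps\varsigma$. The Lipschitz bound for $\cN$ now yields
\[
\big|\Pi_{N+1}\big(\cN(G_j)-g(\nu^j)\big)_j\big|\leq\frac{C\eps\varsigma}{\ell^2}\|\Pi_{N+1}G\|\leq\frac{C\eps^2}{\ell^2}\,\varsigma^{N+1}.
\]
Adding the two estimates, we get $|\Pi_{N+1}F|\leq C\Lambda^{-6}\eps\varsigma^{N+1}\leq B_{N+1}$.

\emph{Step 5: conclusion.} The functions $\pm\Pi_{N+1}F-B_{N+1}$ are subsolutions for $\partial_t-L_0$ on $\Omega_{N+1}$, and are non-positive on its lateral boundary. By \eqref{eq:crude} and \eqref{eq:w} they are at most $C\sqrt t$ everywhere. The maximum principle for subsolutions bounded above shows that they are non-positive.
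\end{proof}

\subsection{Proofs}\label{ssec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:almost}]
Fix $(t,\xi)$ in the stated rectangle, so that $\xi\geq s_0(t)$, and regard $F$ as a function of $y$. All bounds below are uniform in $(t,\xi)$. For large $n$, every $y\leq y_n:=-\gamma nt-\sqrt n$ satisfies $n^2Z\leq1$. Also $\Lambda^{80n}e^{y/2}\leq e^{Cn\log n}$. So Proposition~\ref{prop:diff} with $N=n$ gives, for both values of $\nu$,
\[
|\Pi_nF(y)|\leq M_ne^{(n-1/2)y}\quad(y\leq y_n),\qquad M_n:=e^{\gamma tn^2+Cn\log n}.
\]

Consider the continuous functions on $(-\infty,y_n]$ with finite norm $\sup e^{-(n-1/2)y}|G(y)|$. On this space $\nu^{-k}\sE$ has norm at most $\nu^{n-1/2-k}$. Hence $\Pi_n$ has an inverse of norm at most $\prod_{j\geq0}(1-\nu^{j+1/2})^{-1}<\infty$. Up to an error of norm $CM_n$, the function $F$ therefore solves the recursion $\Pi_nG=0$. That is,
\[
\Big|F(y)-\sum_{k<n}c_{k,\nu}(y)e^{ky}\Big|\leq CM_ne^{(n-1/2)y},
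\]
where the $c_{k,\nu}$ are continuous with period $\log\nu$. Now compare the two values of $\nu$. By induction on $k$, the almost periodic function $c_{k,1/2}-c_{k,1/3}$ tends to zero at $-\infty$, and so vanishes. Each coefficient thus has the incommensurable periods $\log2$ and $\log3$, and is constant. We have found a polynomial $P_n$ of degree less than $n$ with
\begin{equation}\label{eq:expansion}
|F(y)-P_n(e^y)|\leq CM_ne^{(n-1/2)y},\qquad y\leq y_n .
\end{equation}
The right-hand side and $F$ are bounded, so $|P_n|\leq C$ on $[0,e^{y_n}]$. By the Bernstein--Walsh inequality, $|P_n|\leq C6^n$ on the disc of radius $e^{y_n}$ around $0$.

Given $R$, choose $n:=\lfloor R/(2\gamma t)\rfloor$, so that $y_n=-R/2+O(\sqrt R)$. On $[-R-\sqrt R,-R]$, the bound \eqref{eq:expansion} is $\exp(-R^2/(4\gamma t)+O(R\log R))$ or smaller. On the disc $|y+R|\leq2\sqrt R$ we have $|F(y)-P_n(e^y)|\leq e^{CR}$, by \eqref{eq:H1}. Lemma~\ref{lem:two} gives
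\[
|F(y)-P_n(e^y)|\leq\exp\Big(-\frac{R^2}{4\gamma t}+O(R^{7/4})\Big)\qquad\text{for }|y+R|\leq2\pi .
\]
Since $P_n(e^y)$ has period $2\pi i$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Put $\xi_0:=s_0(t_0)$ and substitute $y=y_0-\sqrt{4\gamma t_0}\,z$. Here $y_0<0$ is chosen so that $|\theta|\leq\frac12$ for $\Re z\geq0$ and $|\xi-\xi_0|\leq2$. Let
\[
\omega:=\frac{2\pi}{\sqrt{4\gamma t_0}},\qquad\delta(t,\xi,z):=U(t,\xi,z+i\omega)-U(t,\xi,z).
\]
We have to show that $\delta=0$.

\emph{Step 1: bounds in a half-plane.} Let $\eta>0$. For $(t,\xi)$ in a small complex neighbourhood of $(t_0,\xi_0)$ we have
\begin{equation}\label{eq:ab}
|\delta|\leq Ce^{(1+\eta)(\Im z)^2}\quad(\Re z\geq0),\qquad|\delta|\leq Ce^{-(1-\eta)z^2}\quad(z\geq0).
\end{equation}
The first bound is \eqref{eq:H2}. By Proposition~\ref{prop:almost}, the second holds with $\eta/2$ in place of $\eta$ on a small real rectangle with corner $(t_0,\xi_0)$. For real $z$ the function $\delta$ is bounded on a fixed complex neighbourhood of that corner. So Lemma~\ref{lem:two}, applied in $t$ and in $\xi$, gives the second bound near the corner.

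Fix $\eps:=10^{-4}$. We take $\eta<\frac12$ so small that Lemma~\ref{lem:hardy}(ii) yields, on a neighbourhood $\cU$ of $(t_0,\xi_0)$,
\begin{equation}\label{eq:delta}
|\delta(t,\xi,z)|\leq C|e^{-z^2}|\,e^{\eps|z|^2/4},\qquad\Re z\geq0 .
\end{equation}

\emph{Step 2: the complex free boundary.} On the truncated sector
\[
\Sigma:=\{z\colon\Re z\geq R_0,\ |\Im z|\leq(1-\eps)\Re z\}
\]
the right-hand side of \eqref{eq:delta} is at most $Ce^{-\eps(\Re z)^2/2}$. Each point of $\Sigma$ is reached from the strip $|\Im z|\leq\omega$ in $O(\Re z)$ steps of size $\pm i\omega$. Hence $U\to U_0$ as $z\to\infty$ in $\Sigma$, uniformly on $\cU$ once this is small enough.

Take $\cU=\{|t-t_0|<\eps_0\}\times D$, where $D$ is a small disc around $\xi_0$. For small $\eps_0$ and large $R_0$, Lemma~\ref{lem:quad} applies to $U_0(t_0,\cdot)$ and $G=U(t,\cdot,z)-U_0(t_0,\cdot)$. It gives a critical point $s(t,z)\in\frac12D$ of $U(t,\cdot,z)$, holomorphic for $|t-t_0|<\eps_0$ and $z\in\Sigma$. By Lemma~\ref{lem:base}, the critical value is zero for real $t$ near $t_0$ and large real $z$. It is then zero identically. Lemma~\ref{lem:quad}(i) gives
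\begin{equation}\label{eq:square}
|U(t,\xi,z)|\asymp|\xi-s(t,z)|^2\asymp|\partial_\xi U(t,\xi,z)|^2,\qquad\xi\in\tfrac12D,\ z\in\Sigma .
\end{equation}
In the next two steps we suppress $t$. All bounds are uniform in it.

\emph{Step 3: a gain at the edge of the sector.} Let $R$ be large, and let $m$ be an integer with $|m\omega-R|\leq2\omega$. For $|z-R|\leq R/4$ put
\[
z^*:=z+im\omega,\qquad H(z):=U(s(z),z^*),\qquad H_1(z):=\partial_\xi U(s(z),z^*).
\]
These functions are holomorphic on the whole disc, although $z^*$ may leave $\Sigma$. As $U(\cdot,z)$ has a double zero at $s(z)$,
\[
H(z)=\sum_{j=0}^{m-1}\delta(s(z),z+ij\omega),
\]
and $H_1$ is the same sum with $\partial_\xi\delta$ in place of $\delta$. In these sums $|\Im(z+ij\omega)|\leq\Im z^*$, and $|z^*|^2\leq3R^2$. So \eqref{eq:delta} and Cauchy's estimate give
\begin{equation}\label{eq:HH}
|H|+|H_1|\leq|e^{-(z^*)^2}|\,e^{\eps R^2}.
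\end{equation}

Now take $z=R+\frac R4e^{i\phi}$ with $-\frac\pi2\leq\phi\leq0$. On this quarter circle $z^*\in\Sigma$, and
\[
\Re\,(z^*)^2\geq(R/4-2\omega)(7R/4-2\omega)\geq2R^2/5 .
\]
By \eqref{eq:square} we have $|H|\leq C|H_1|^2$ there. With \eqref{eq:HH} this shows that $|He^{(z^*)^2}|\leq e^{-R^2/3}$ on the quarter circle. On the rest of the circle the same function is at most $e^{\eps R^2}$. Seen from any point with $|z-R|\leq R/12$, the quarter circle has harmonic measure at least $1/8$. Hence
\begin{equation}\label{eq:gain}
|H(z)e^{(z^*)^2}|\leq e^{\eps R^2-R^2/24}\leq e^{-R^2/25},\qquad|z-R|\leq R/12 .
\end{equation}

Let $\zeta:=R+i(1-2\eps)R$, let $m$ be an integer nearest to $R/\omega$, and put $z:=\zeta-im\omega$. Apply \eqref{eq:gain} at this point $z$, once with $m$ and once with $m+1$. The corresponding points $z^*=\zeta$ and $z^*=\zeta+i\omega$ lie in $\Sigma$, so $|H(z)|\leq e^{-R^2/25}$ both times. By \eqref{eq:square}, $|s(z^*)-s(z)|\leq Ce^{-R^2/50}$ both times. Thus
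\[
|s(\zeta+i\omega)-s(\zeta)|\leq Ce^{-R^2/50}.
\]
The mirrored argument, with negative $m$, gives the same bound at $\zeta=R-i(1-2\eps)R$.

\emph{Step 4: back to the real axis.} Consider
\[
e^{3z^2}\big(s(z+i\omega)-s(z)\big)\qquad\text{on}\quad\{\Re z\geq R_1,\ |\Im z|\leq(1-2\eps)\Re z\},
\]
with $R_1$ large. On the two rays $\Re z^2\leq4\eps(\Re z)^2$, and $12\eps<1/50$. By Step 3 the function is bounded on the boundary. It is $O(e^{3|z|^2})$, and the opening of the sector is less than $\pi/2$. The Phragm\'en--Lindel\"of principle gives, throughout this sector,
\begin{equation}\label{eq:three}
|s(z+i\omega)-s(z)|\leq C|e^{-3z^2}| .
\end{equation}

\emph{Step 5: conclusion.} The function $\delta$ solves $\partial_t\delta=L\delta$. By \eqref{eq:square} and \eqref{eq:three}, its Cauchy data on the surface $\xi=s(t,z)$ are $O(e^{-2R^2})$ for $|z-R|\leq1$. Pass to the variables $(t,\xi',z)$ with $\xi':=\xi-s(t,z)$. On a polydisc of fixed size around $(t_0,0,R)$, the coefficients of the equation are holomorphic and bounded uniformly in $R$. The coefficient of $\partial_{\xi'}^2$ tends to $a_{11}/2$ as $R\to\infty$, because $\theta\to0$ and $\partial_zs\to0$.

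The linear Cauchy--Kovalevskaya theorem \cite[Section 9.4]{Ho} bounds the solution, on a smaller polydisc, by a constant times the supremum of its Cauchy data. That polydisc and the constant depend only on the original radii and on the bounds for the coefficients. Since $s(t_0,R)\to\xi_0$, we obtain
\[
|\delta(t,\xi,R)|\leq Ce^{-2R^2},\qquad R\geq0,
\]
for all $(t,\xi)$ in a fixed neighbourhood of $(t_0,\xi_0)$. Together with the first bound in \eqref{eq:ab}, Lemma~\ref{lem:hardy}(i) gives $\delta=0$ there. The identity theorem completes the proof.
\end{proof}

\appendix

\section{Notation}\label{sec:notation}
The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the model and on the times fixed in the argument. We write $G\asymp H$ if $cH\leq G\leq CH$. For a disc $D$, the symbol $\frac12D$ denotes the closed concentric disc of half the radius, and $\|\cdot\|$ is the supremum norm on $D$. The form $Q$ is extended to $\CC^d$ as a polynomial, without conjugation. A kink is a point where a payoff is not differentiable. Functions keep their names under changes of coordinates.

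\section{Two lemmas from complex analysis}\label{sec:complex}
The first lemma is a form of the two-constants theorem.

\begin{lemma}\label{lem:two}
Let $K\geq2$ and $0<m\leq M$. Let $g$ be holomorphic on $\{|\zeta|<K\}$ with $|g|\leq M$, and suppose that $|g|\leq m$ on $[0,1]$. Then
\[
|g(\zeta)|\leq m\,(M/m)^{2|\zeta|^{1/2}/\log K}.
\]
\end{lemma}
\begin{proof}
The Green function of $\CC\setminus[0,1]$ with pole at infinity is
\[
\Gamma(\zeta)=\log\big|2\zeta-1+2\sqrt{\zeta^2-\zeta}\big| .
\]
It satisfies $\Gamma(\zeta)\leq2\operatorname{arsinh}|\zeta|^{1/2}\leq2|\zeta|^{1/2}$, and $\Gamma\geq\log K$ on $|\zeta|=K$. By the maximum principle, $\log(|g|/m)\leq\log(M/m)\,\Gamma/\log K$.
\end{proof}

The second is a one-sided form of Hardy's theorem, compare \cite{H,N}. The proof is the usual Phragm\'en--Lindel\"of argument.

\begin{lemma}\label{lem:hardy}
Let $g$ be holomorphic near $\{\Re z\geq0\}$. Suppose that, for some $\alpha,\alpha'>0$ and all $x\geq0$ and $y\in\R$,
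\[
|g(x+iy)|\leq Me^{\alpha y^2},\qquad|g(x)|\leq Me^{-\alpha'x^2}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $\alpha'>\alpha$, then $g=0$.
\item If $\alpha'<\alpha$, then $|g(z)|\leq M|e^{-\alpha z^2}|\exp\big(2\sqrt{\alpha(\alpha-\alpha')}\,|z|^2\big)$ for $\Re z\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $k:=\alpha-\alpha'$ and $\psi(z):=\log|g(z)e^{\alpha z^2}/M|$. Then $\psi\leq\alpha x^2$ on the half-plane, and $\psi\leq kx^2$ on the positive axis. For $0<\eps<1$ consider the sector $\{y\geq0,\ x\geq\eps y\}$, whose opening is less than $\pi/2$. On its two rays,
\[
\psi\leq k(x^2-y^2)+\Big(\alpha\eps+\frac{k(1-\eps^2)}\eps\Big)xy .
\]
The right-hand side is harmonic, so by the Phragm\'en--Lindel\"of principle the inequality holds in the sector. If $k<0$, letting $\eps\to0$ shows that $g$ vanishes in the first quadrant. If $k>0$, take $\eps=\sqrt{k/\alpha}$. Then $\psi\leq2\sqrt{\alpha k}\,|z|^2$ in the sector, and $\psi\leq\alpha x^2\leq k|z|^2$ in the rest of the quadrant. The fourth quadrant is treated in the same way.
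\end{proof}

\end{document}
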